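# A Parallel Trichotomy for Integer Linear Systems with Index Smaller than One

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the parallel complexity of finding $x\in\{0,\dots,d-1\}^n$ with $Ax\ge b$, where the data are integers written in binary. Kimura and Makino defined an index $\eta$ from the sign pattern of $A$ and solved the systems with $\eta<1$ by a sequential linear-time algorithm. We ask how far this result can be parallelized.

We show that the values of $\eta$ below $1$ are exactly the numbers $1-1/k$ for positive integers $k$. For the systems with $\eta\le 1-1/k(n)$ and positive constants $c$ and $\delta$, we then prove that the problem is

- in NC, if $k(n)\le(\log n)^c$,
- P-complete, but in NC when $d$ is written in unary, if $n^\delta\le k(n)\le 2^{(\log n)^c}$,
- P-complete even for $d=2$ and matrix entries $0,\pm1$, if $k(n)\ge 2^{n^\delta}$.

In the middle range, suppose that the absolute values of the nonzero entries of $A$ lie in a fixed finite set containing $1$. The problem is in NC if this set consists of powers of one integer, and P-complete otherwise. The lower bound simulates a circuit in a single register by multiplications and rounded divisions. It shows that bidiagonal systems with entries of absolute value at most $3$ are already P-complete.

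*Keywords:* Integer linear system, Sign pattern, Complexity index, P-completeness, Iterated rounding

## 1. Introduction

**Integer linear systems and their index**

An instance of the problem ILS consists of $A=(a_{ij})\in\mathbb Z^{m\times n}$, $b\in\mathbb Z^m$ and a positive integer $d$. The task is to find $x\in\{0,\dots,d-1\}^n$ with $Ax\ge b$, or to report that there is none. Extending an index of Boros, Crama, Hammer and Saks [1] for satisfiability, Kimura and Makino [8] introduced

$$\eta(A)=\min_{\alpha\in[0,1]^n}\ \max_{i}\Big(\sum_{j:\,a_{ij}>0}\alpha_j+\sum_{j:\,a_{ij}<0}(1-\alpha_j)\Big).\tag{1}$$

They proved that ILS takes linearly many arithmetic operations for index below $1$. It is weakly NP-hard and pseudo-polynomially solvable at index $1$, and strongly NP-hard at every attainable index above $1$. Kimura and Suzuki [9] obtained a trichotomy with the same three ranges for reconfiguration.

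Both classifications treat the systems with $\eta<1$ as one easy class. It is shown in [8] that the index of such a system is at most $1-2^{-n}$ and cannot lie strictly between $0$ and $1/2$.

**Parallel complexity**

A linear number of operations leaves nothing to gain sequentially. However, the algorithm of [8] fixes one variable after another, and one may ask whether this is necessary. The usual form of the question is whether the problem is in NC or is P-complete. In the latter case it is not in NC unless $\mathrm P=\mathrm{NC}$ [4]. We show that the answer is governed by the distance from $\eta$ to $1$ and by the multiplicative structure of the coefficients.

**Main results**

We first determine which classes below index $1$ are nonempty.

**Theorem 1.** *A real number $\gamma<1$ is the index of some matrix if and only if $\gamma=1-1/k$ for a positive integer $k$.*

For a function $k(n)\ge1$, let $\mathrm{ILS}[k]$ be the problem restricted to instances with $\eta(A)\le 1-1/k(n)$. Below, $c$ and $\delta$ are arbitrary positive constants, and inequalities on $k(n)$ are required for all large $n$.

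**Theorem 2.**

1. *$\mathrm{ILS}[k]$ is in NC, if $k(n)\le(\log n)^c$.*
2. *$\mathrm{ILS}[k]$ is P-complete, and is in NC when $d$ is written in unary, if $n^\delta\le k(n)\le2^{(\log n)^c}$.*
3. *$\mathrm{ILS}[k]$ is P-complete even when $d=2$ and all entries of $A$ and $b$ lie in $\{0,\pm1\}$, if $k(n)\ge2^{n^\delta}$.*

Thus the division into easy, weakly hard and strongly hard systems occurs a second time, inside the easiest class of [8]. In the middle range we identify the coefficients that cause hardness. Let $\mathrm{ILS}_C[k]$ be the restriction of $\mathrm{ILS}[k]$ to matrices whose nonzero entries have absolute values in $C$.

**Theorem 3.** *Let $C$ be a fixed finite set of positive integers with $1\in C$, and let $n^\delta\le k(n)\le2^{(\log n)^c}$. Then $\mathrm{ILS}_C[k]$ is in NC if all members of $C$ are powers of one integer, and is P-complete otherwise.*

In particular, in this range the problem is in NC for $|a_{ij}|\le2$ and P-complete for $|a_{ij}|\le3$.

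The hard instances have a very simple sign pattern. A *chain* is a system of the form

$$x_1\ge b_0,\qquad a'_jx_{j+1}-a_jx_j\ge b_j\quad(1\le j<n),\qquad -x_n\ge b_n,\tag{2}$$

with $a_j,a'_j>0$. Integers $p,q\ge2$ are *multiplicatively independent* if no positive power of $p$ is a power of $q$. The following is our main lower bound.

**Theorem 4.** *Fix multiplicatively independent integers $p,q\ge2$. Feasibility of chains, with $d$ in binary, is P-complete even if $a_j,a'_j\in\{1,p,q\}$ and $|b_j|<\max\{p,q\}$ for all $j$.*

The proof also shows that the following problem is P-complete. Start with the number $1$ and apply a given list of instructions, each of which multiplies by $2$ or $3$, or divides by $2$ or $3$ and rounds in a specified direction. Decide whether the result is even.

The closest earlier construction we know is that of Briański, Lassota, Pekárková, Pilipczuk and Reuter [2]. They prove NP-hardness for integer programs in which each variable occurs in at most two consecutive equations, with coefficients of absolute value at most $8$. They use an identity that scales by a ratio, rounds, scales back and rounds again. Our identity (7) is of the same kind. Their construction keeps a guessed assignment in one number and tests clauses against it. Ours must store newly computed values and retrieve them in any order, which is the purpose of Lemmas 7 and 8. As a by-product, we lower their constant from $8$ to $3$.

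Ibarra, Leininger and Moran [6] studied the equivalence of expressions built from multiplications and integer divisions by constants. Karloff and Ruzzo [7] proved that the iterated mod problem is P-complete. Their operations are not monotone and involve large moduli, whereas ours come from a fixed set of six monotone maps. Over the reals, feasibility with two variables per inequality can be decided in polylogarithmic time with quasi-polynomially many processors [10].

Our upper bounds borrow the idea of controlling parallel evaluation by degree from Valiant, Skyum, Berkowitz and Rackoff [14] and from Miller, Ramachandran and Kaltofen [11]. We show that $1/(1-\eta)$ serves as such a degree, and we handle rounding in a single base. Theorem 2 (3) is the standard P-hardness of Horn satisfiability, combined with Example 1 of [8] and padding.

Section 2 fixes conventions, and Section 3 proves Theorem 1. Sections 4 and 5 give the upper and lower bounds, respectively. Section 6 treats the gaps between the three ranges and a consequence for index $1$.

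## 2. Preliminaries

Let $L\ge m+n$ denote the input length. We may assume that $A$ has no zero row or column. A problem is in NC if logspace-uniform circuits of bounded fan-in, size $L^{O(1)}$ and depth $(\log L)^{O(1)}$ solve it. Our upper bounds produce a solution when one exists. P-completeness refers to feasibility under logspace reductions. Restrictions on the instances are promises, so $k$ need not be computable. All the problems in Theorems 2–4 are in P by [8].

We use the following facts.

- Iterated addition, iterated multiplication and division with remainder of binary integers are in uniform $\mathrm{TC}^0$, and hence in logspace and in NC [5]. Directed reachability is in NC [4].
- Evaluating a circuit on a given input is P-complete, both for AND and OR gates [3] and for NOR gates [4], with fan-in two.

Each column $j$ has two *literals* $j$ and $\bar\jmath$, which are complements of each other. For a row $i$, put

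$$N_i=\{j:a_{ij}<0\},\qquad S_i=\{j:a_{ij}>0\}\cup\{\bar\jmath:j\in N_i\}.$$

For a real function $w$ and a set $S$, write $w(S)=\sum_{\ell\in S}w(\ell)$. A *weighting* is a nonnegative function on the literals with $w(\ell)+w(\bar\ell)=1$. Setting $w(j)=\alpha_j$ in (1) gives $\eta(A)=\min_w\max_iw(S_i)$.

## 3. The values of the index below 1

We start with an example that realizes the positive values in Theorem 1.

**Example 1.** A chain with $n$ variables has index $1-1/(n+1)$. Each literal occurs in exactly one of its $n+1$ rows, so $\sum_iw(S_i)=n$ for every weighting. The weighting $w(j)=1-j/(n+1)$ gives every row the same weight $n/(n+1)$.

For a general matrix, consider the equations

$$\nu(\ell)=\max\Big(\{0\}\cup\big\{1+\nu(S_i\setminus\{\bar\ell\}):\bar\ell\in S_i\big\}\Big).\tag{3}$$

**Lemma 1.** *Suppose that $\eta(A)<1$. Then the dependencies in (3) are acyclic, so (3) has a unique solution $\nu$, which is integral. With $\kappa=1+\max_i\nu(S_i)$, we have $\eta(A)=1-1/\kappa$ and $\nu\le\kappa$. Moreover,*
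$$w^*(\ell)=\frac{\nu(\ell)}{\nu(\ell)+\nu(\bar\ell)}$$
*is an optimal weighting.*

**Proof.** Let $w$ be an optimal weighting and let $\varepsilon=1-\eta(A)>0$. Whenever $\bar\ell\in S_i$,
$$w(\ell)=1-w(\bar\ell)\ge\varepsilon+w(S_i\setminus\{\bar\ell\}).$$
Hence $\nu(\ell)$ depends only on literals of smaller weight, which proves acyclicity. The same inequality gives $\nu\le w/\varepsilon$ by induction. Therefore $\kappa\le1+(1-\varepsilon)/\varepsilon=1/\varepsilon$.

Conversely, let $\ell\in S_i$. Equation (3) for $\bar\ell$ gives $\nu(\ell)+\nu(\bar\ell)\ge1+\nu(S_i)$. Thus $w^*$ is well defined, and
$$w^*(S_i)\le\frac{\nu(S_i)}{1+\nu(S_i)}\le1-\frac1\kappa\le1-\varepsilon$$
for every $i$. Since $1-\varepsilon$ is the optimal value, $w^*$ is optimal and $\kappa=1/\varepsilon$. Finally, $\nu\le w/\varepsilon\le\kappa$. ∎

A nonnegative matrix has index $0$. Together with Example 1 and Lemma 1, this proves Theorem 1.

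Next we use $\nu$ to put a system with $\eta(A)<1$ into a normal form. For each $j$ with $\nu(j)<\nu(\bar\jmath)$, replace $x_j$ by $d-1-x_j$. This exchanges the two literals of $j$ and preserves the absolute values of the entries of $A$. Call the resulting system *oriented*.

**Lemma 2.** *In an oriented system, each row has at most one positive entry. The numbers $\mu(j)=\nu(\bar\jmath)$ satisfy*
$$\mu(j)\ge1+\mu(N_i)\quad\text{whenever }a_{ij}>0.\tag{4}$$
*Consequently, the equations*
$$x^*_j=\max\Big(\{0\}\cup\Big\{\Big\lceil\frac{b_i+\sum_{h\in N_i}|a_{ih}|x^*_h}{a_{ij}}\Big\rceil:a_{ij}>0\Big\}\Big)\tag{5}$$
*have a unique solution. The system is feasible if and only if $x^*$ is one of its solutions.*

**Proof.** After orientation, $w^*(j)\ge1/2$ for all $j$. A row with two positive entries would therefore have weight at least $1$, which is impossible. Now (4) follows from (3) for $\bar\jmath$, and it shows that (5) is acyclic.

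Let $x$ be a solution of the system. Induction on $\mu(j)$ gives $0\le x^*\le x$, so $x^*$ lies in the domain. It satisfies the rows with a positive entry by (5), and the other rows because $x^*\le x$. ∎

The entries of $\nu$ and $x^*$ have $O(nL)$ bits, since each step in a topological order adds $O(L)$ bits.

## 4. Integer linear systems solvable in parallel

Section 3 yields the following procedure.

**Algorithm PARALLEL-SOLVE**

1. Solve (3).
2. Orient the system.
3. Solve (5).
4. If $x^*$ solves the oriented system, undo the orientation and return the result. Otherwise report infeasibility.

Steps 2 and 4 are in NC. We treat Steps 1 and 3 together.

**Definition 1.** A *recurrence* on a finite set $U$ is a finite collection of rules. A rule $r$ has a head $u_r\in U$, a body $Y_r\subseteq U$ and a nondecreasing function $\phi_r:\mathbb Z^{Y_r}\to\mathbb Z$. The associated equations are
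$$z_u=\max\big(\{0\}\cup\{\phi_r(z|_{Y_r}):u_r=u\}\big).$$
The recurrence has *degree at most $k$* if some integer function $\mu:U\to[0,k]$ satisfies $\mu(u_r)\ge1+\mu(Y_r)$ for every rule. It is *thin* if its dependencies are acyclic and every body has at most one element.

If $\eta(A)\le1-1/k$, then (3) and (5) both have degree at most $k$, by Lemmas 1 and 2.

**Lemma 3.** *A recurrence of degree at most $k$ can be solved, without knowing $\mu$, in either of the following ways:*

*(i) in $\lfloor k\rfloor+1$ rounds, each evaluating all rules simultaneously;*

*(ii) in $\lceil\log_2(k+2)\rceil$ rounds, each computing directed reachability and solving a thin recurrence whose rules arise from the original ones by substituting known values.*

**Proof.** For (i), start from $z=0$ and iterate the equations. The iterates never exceed the solution. After $t$ rounds, all values $z_u$ with $\mu(u)<t$ are correct.

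For (ii), let $X$ be the set of elements whose values are still unknown. Form a digraph on $X$ with arcs from the body elements of each rule to its head. Call $u\in X$ *branching* if some rule with head $u$ has at least two body elements in $X$. Call $u$ *blocked* if it is reachable from a branching element, possibly by a path of length zero.

A rule whose head is an unblocked element of $X$ has at most one body element in $X$, and that element is also unblocked. After substituting the known values, the unblocked elements therefore form a thin recurrence. Solve it and remove these elements from $X$.

If $\mu\ge\theta$ on $X$, then $\mu\ge2\theta+1$ on the branching elements, and hence on all blocked elements. After $t$ rounds we have $\mu\ge2^t-1$ on $X$. Thus $X$ is empty once $2^t-1>k$. ∎

**Lemma 4.** *A thin recurrence can be solved in NC in each of the following cases:*

*(i) all values lie in $\{0,\dots,d\}$ and the rules are given by tables;*

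*(ii) for a fixed integer $p\ge2$, every rule is an integer constant or has the form $x\mapsto\lceil(p^ex+s)/p^f\rceil$, with the integers $p^e,p^f,s$ given in binary.*

**Proof.** Regard each rule with one body element as an arc from that element to the head, labelled by its function. Let $z^0_u$ be the maximum of $0$ and the constant rules with head $u$. Nondecreasing maps commute with maxima. Hence $z_v$ is the largest value obtained by starting at some $u$ with $z^0_u$ and applying the labels along a path from $u$ to $v$. The empty path is allowed. In case (i), this is a reachability problem on $U\times\{0,\dots,d\}$.

For (ii), consider two types of maps with an integer exponent $e\ge0$ and an integer offset $s$:
$$\mathsf E_{e,s}(x)=p^ex+s,\qquad \mathsf C_{e,s}(x)=\lceil(x+s)/p^e\rceil.$$
Every label has one of these types, because on the integers
$$\Big\lceil\frac{p^ex+s}{p^f}\Big\rceil=
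\begin{cases}\mathsf E_{e-f,\lceil s/p^f\rceil}(x)&(e\ge f),\\ \mathsf C_{f-e,\lceil s/p^e\rceil}(x)&(e<f).\end{cases}\tag{6}$$
Three of the four kinds of composition again have one of the two types:
$$\mathsf E_{f,t}\circ\mathsf E_{e,s}=\mathsf E_{e+f,\,p^fs+t},\qquad
\mathsf C_{f,t}\circ\mathsf C_{e,s}=\mathsf C_{e+f,\,s+p^et},$$
and $\mathsf C_{f,t}\circ\mathsf E_{e,s}$ is given by (6) with $s+t$ in place of $s$. Thus among any three consecutive arcs, some adjacent pair can be merged. If the middle arc has type $\mathsf E$, it merges with the next arc. If it has type $\mathsf C$, it merges with the previous one.

In one round, add an arc for every pair of consecutive arcs that can be merged in this way. Then, among arcs with the same ends, type and exponent, keep only one with the largest offset. It dominates the others pointwise.

Each arc so created computes the map of a path in the original acyclic graph. The quantity $p^e+|s|$ of a merged arc is at most the product of these quantities for its two parts. Hence all offsets have polynomial length and all exponents are polynomially bounded. The graph keeps polynomial size, and each round is in NC.

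A path with $h$ arcs is dominated, after one round, by a path with the same ends and $h'=h-\lfloor h/3\rfloor$ arcs. Here $h'-2\le\frac23(h-2)$. After $O(\log|U|)$ rounds it suffices to evaluate the paths with at most two arcs. ∎

**Lemma 5.** *$\mathrm{ILS}[k]$ is in NC if $k(n)\le(\log n)^c$. It is also in NC if $k(n)\le2^{(\log n)^c}$ and either $d$ is unary or all nonzero $|a_{ij}|$ are powers of a fixed integer $p\ge2$.*

**Proof.** The first statement follows from Lemma 3 (i).

For the second, Lemma 3 (ii) uses polylogarithmically many rounds. The thin recurrences arising from (3) have labels $x\mapsto x+s$, so Lemma 4 (ii) applies. If all nonzero $|a_{ij}|$ are powers of $p$, it also applies to those arising from (5).

If $d$ is unary, truncate each rule of (5) to the interval $[0,d]$ and use Lemma 4 (i). The truncated solution is at most $x^*$. If one of its entries equals $d$, the system is infeasible. Otherwise it equals $x^*$. ∎

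## 5. P-complete integer linear systems

### 5.1. The case of $k(n)\ge n^\delta$

Fix multiplicatively independent $p,q\ge2$. Implied constants in this subsection depend on $p$ and $q$. An *instruction* is one of the maps
$$x\mapsto rx,\qquad x\mapsto\lfloor x/r\rfloor,\qquad x\mapsto\lceil x/r\rceil\qquad(r\in\{p,q\}).$$
A *program* is a sequence of instructions acting on one integer register. It has no tests or branches.

Let $G=\{p^eq^f:e,f\in\mathbb Z\}$. For $\beta\in G$, the maps $\lfloor\beta x\rfloor$ and $\lceil\beta x\rceil$ are computed by programs: do the multiplications first, and then the divisions, all rounded in the same direction.

We first select some constants.

**Lemma 6.** *The group $G$ contains an integer $R\ge2$ and fractions $M/B>1$ and $M'/E>1$, both in lowest terms, such that*
$$B\ge3,\qquad\gcd(R,B)=1,\qquad E>R,\qquad E\mid M.$$

For $\{p,q\}=\{2,3\}$ we take $R=3$, $M/B=9/4$ and $M'/E=16/9$.

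**Proof.** Write $v_\ell$ for the exponent of the prime $\ell$. By independence, the ratio $v_\ell(p)/v_\ell(q)\in[0,\infty]$ is not constant over the primes $\ell\mid pq$. Let it be largest at $\pi$ and smallest at $\sigma$, and set
$$R=q^{v_\pi(p)}p^{-v_\pi(q)},\qquad R'=p^{v_\sigma(q)}q^{-v_\sigma(p)}.$$
By the choice of $\pi$ and $\sigma$, all prime exponents of $R$ and $R'$ are nonnegative. Furthermore, $\sigma$ divides $R$ but not $R'$, and $\pi$ divides $R'$ but not $R$.

Choose $e$ with $\sigma^e>R$, and then $f$ with $(R')^f>R^e$. Let $M'/E=(R')^f/R^e$. Then $\sigma^e\mid E$ and $E\mid R^e$.

Finally, let $M/B=R^h/(R')^2$, so that $\pi^2\mid B$. For large $h$, this fraction exceeds $1$ and $R^e\mid M$. The latter implies $E\mid M$ and $\gcd(R,B)=1$. ∎

Write $[\,\cdot\,]$ for the truth value, $0$ or $1$, of a statement. If $B\nmid x$, then $\frac BM\lceil\frac MBx\rceil$ lies strictly between $x$ and $x+1$. If $B\mid x$, it equals $x$. This and the symmetric observation for floors give programs of constant length for
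$$\begin{aligned}
\mathrm{up}_B(x)&=\Big\lceil\tfrac BM\big\lceil\tfrac MBx\big\rceil\Big\rceil=x+[B\nmid x],\\
\mathrm{down}_B(x)&=\Big\lfloor\tfrac BM\big\lfloor\tfrac MBx\big\rfloor\Big\rfloor=x-[B\nmid x].
\end{aligned}\tag{7}$$
The fraction $M'/E$ gives $\mathrm{up}_E$ and $\mathrm{down}_E$ in the same way.

The next lemma multiplies one bit of the register by a prescribed large number $W$, while the rest is multiplied by a factor independent of $W$. Put $a_0=\lfloor M/B\rfloor$.

**Lemma 7.** *Let $K\ge1$ and $W$ be integers with $a_0R^K\le W\le(a_0+1)R^K$ and $E\nmid W$. There is a program of length $O(K)$ that maps*
$$Bv+g\ \longmapsto\ MR^Kv+gW\qquad\text{for all }v\in\mathbb Z,\ g\in\{0,1\}.$$
*It can be constructed in logspace from $W$ and $K$.*

**Proof.** We construct integers $W_K=W,W_{K-1},\dots,W_0$, none divisible by $E$, with the following properties:

(a) $W_{t-1}$ is $\lfloor W_t/R\rfloor$ or $\lceil W_t/R\rceil$;

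(b) the closed interval between $RW_{t-1}$ and $W_t$ contains no multiple of $E$.

Suppose that $W_t$ is given. The interval $[R\lfloor W_t/R\rfloor,R\lceil W_t/R\rceil]$ has length at most $R<E$. It contains at most one multiple of $E$, and that multiple is not $W_t$. Hence one of the choices in (a) satisfies (b). We take the floor whenever it does. By (b), $E\nmid RW_{t-1}$, and so $E\nmid W_{t-1}$.

By induction from (a), $W_t$ is the floor or the ceiling of $W/R^{K-t}$. In particular, $W_0\in\{a_0,a_0+1\}$.

The program first applies $\lfloor Mx/B\rfloor$ if $W_0=a_0$, and $\lceil Mx/B\rceil$ otherwise. Since $M/B$ is not an integer, this maps $Bv+g$ to $Mv+gW_0$. For $t=1,\dots,K$, it then multiplies by $R$, which gives
$$MR^tv+gRW_{t-1}.$$
Let $\Delta_t=W_t-RW_{t-1}$, so that $|\Delta_t|<R$. The program applies $\mathrm{up}_E$ or $\mathrm{down}_E$, according to the sign of $\Delta_t$, exactly $|\Delta_t|$ times.

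Recall that $E\mid M$. If $g=0$, the register is a multiple of $E$ and does not move. If $g=1$, it moves by one at every application, by (b). In both cases it ends at $MR^tv+gW_t$. For $t=K$ this is the required value.

For the space bound, write $W_t=\lfloor W/R^{K-t}\rfloor+e_t$ with $e_t\in\{0,1\}$. Both $\Delta_t$ and $e_{t-1}$ are determined by $e_t$ and by $\lfloor W/R^{K-t}\rfloor$ modulo $RE$. This residue is computable in logspace. Hence $W_0$ and each $\Delta_t$ can be recomputed when needed by one pass down from $e_K=0$. ∎

We write a NOR circuit together with its input as a sequence
$$g_0=1,\qquad g_t=\neg(g_{i(t)}\vee g_{j(t)})\quad(1\le t\le T),$$
where $i(t),j(t)<t$ and the output is $g_T$. The constant $0$ is available as $\neg(g_0\vee g_0)$.

**Lemma 8.** *From such a circuit one can construct in logspace a program $\Phi$ of length $O(T^2)$ with $\Phi(1)\equiv g_T\pmod B$.*

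The register will act as a queue whose front is its last digit in base $B$. When a gate has been evaluated, Lemma 7 adds its value to the places of all later gates that use it.

**Proof.** Define
$$s_t=2g_0-g_{i(t)}-g_{j(t)}=\sum_{u<t}\lambda_{tu}g_u,$$
where the integers $\lambda_{tu}$ are obtained by collecting terms. They depend only on the wiring. We have $s_t\in\{0,1,2\}$ and $g_t=\max\{s_t-1,0\}$. Since $B\ge3$,
$$\mathrm{down}_B(Bv+s_t)=Bv+g_t\qquad(v\in\mathbb Z).\tag{8}$$

Choose $K=O(T)$ with $R^K\ge2B^T$, and let $Q=MR^K$. Since $Q$ is coprime to $B$, there is an integer $r\in[1,B)$ with $rQ\equiv1\pmod B$. Put
$$Q'=r\sum_{h=0}^{T-1}(1-rQ)^h,\qquad\rho=BQ'.$$
Then $QQ'=1-(1-rQ)^T\equiv1\pmod{B^T}$.

For $0\le u<T$, let $W^{(u)}$ be the least integer in $[a_0R^K,(a_0+1)R^K]$ with
$$W^{(u)}\equiv\sum_{t=u+1}^{T}\lambda_{tu}\,\rho^{\,t-u-1}\pmod{B^T}\qquad\text{and}\qquad E\nmid W^{(u)}.\tag{9}$$
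Such an integer exists. The interval contains at least two members of the residue class. The first two differ by $B^T$, which is coprime to $E$, so they are not both divisible by $E$.

The program $\Phi$ has stages $u=0,\dots,T-1$. Stage $u$ runs the program of Lemma 7 for $W^{(u)}$ and then applies $\mathrm{down}_B$. The total length is $O(T^2)$. Each $W^{(u)}$ is obtained from the wiring by a constant number of nested iterated sums, powers and divisions, on numbers of polynomial length. Thus $\Phi$ is constructed in logspace, and no gate value is used in the construction.

For $u\le t$, put $s_{t,u}=\sum_{h<u}\lambda_{th}g_h$, so that $s_{t,t}=s_t$. We claim that after $u$ stages the register equals $Bv_u+g_u$, where
$$Qv_u\equiv\sum_{t=u+1}^{T}s_{t,u}\,\rho^{\,t-u-1}\pmod{B^{T-u}}.\tag{10}$$
This holds for $u=0$ with $v_0=0$. Suppose that it holds for some $u<T$. By Lemma 7, (9) and (10), the first part of stage $u$ produces
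$$z=Qv_u+g_uW^{(u)}\equiv s_{u+1}+BQ'\sum_{t=u+2}^{T}s_{t,u+1}\,\rho^{\,t-u-2}\pmod{B^{T-u}}.$$
Hence $z=Bv_{u+1}+s_{u+1}$ for an integer $v_{u+1}$. Subtract $s_{u+1}$, divide the congruence and its modulus by $B$, and multiply by $Q$. This gives (10) for $u+1$. By (8), the stage ends with $Bv_{u+1}+g_{u+1}$ in the register.

The claim for $u=T$ proves the lemma. ∎

For $\{p,q\}=\{2,3\}$ we have $B=4$, so the parity of $\Phi(1)$ is $g_T$. Programs can be run in polynomial time, and the P-completeness of the parity problem in Section 1 follows.

A chain tests the size of a number, while Lemma 8 leaves the answer in a residue. To pass from one to the other, we join two programs at their ends.

**Lemma 9.** *From nonempty programs $F$ and $H$ one can construct in logspace a chain that is feasible if and only if $F(1)\le H(1)$. Its coefficients and right-hand sides obey the restrictions of Theorem 4.*

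**Proof.** For an instruction $f$ and integers $x,x'$, each of the relations $x'\ge f(x)$ and $x'\le f(x)$ is one linear inequality:

| $f(x)$ | $x'\ge f(x)$ | $x'\le f(x)$ |
|---|---|---|
| $rx$ | $x'-rx\ge0$ | $rx-x'\ge0$ |
| $\lfloor x/r\rfloor$ | $rx'-x\ge1-r$ | $x-rx'\ge0$ |
| $\lceil x/r\rceil$ | $rx'-x\ge0$ | $x-rx'\ge1-r$ |

Let $F$ consist of $f_1,\dots,f_s$ and $H$ of $h_1,\dots,h_t$. Take variables $x_0,\dots,x_s$ and $y_0,\dots,y_t$, where $x_s$ and $y_t$ are the same variable. Impose
$$x_0\ge1,\qquad x_i\ge f_i(x_{i-1})\ \ (1\le i\le s),\qquad y_i\le h_i(y_{i-1})\ \ (1\le i\le t),\qquad -y_0\ge-1,$$
and set $d=\max\{p,q\}^{s+t}+1$. In the order $x_0,\dots,x_s,y_{t-1},\dots,y_0$, this system has the form (2).

All instructions are nondecreasing, so every solution satisfies $F(1)\le x_s=y_t\le H(1)$. Conversely, suppose that $F(1)\le H(1)$. Assign to $x_0,\dots,x_s$ and $y_0,\dots,y_{t-1}$ the register values in the runs of $F$ and $H$ on $1$. These values lie in $\{0,\dots,d-1\}$ and satisfy every row. ∎

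**Proof of Theorem 4.** Apply Lemma 9 to $H=\Phi$ and $F=\mathrm{up}_B\circ\Phi$. By (7), the chain is feasible exactly when $B\mid\Phi(1)$. By Lemma 8, this happens exactly when $g_T=0$. Deciding this is P-complete, since P is closed under complement. ∎

**Corollary 1.** *If $k(n)\ge n^\delta$, then $\mathrm{ILS}_{\{1,p,q\}}[k]$ is P-complete.*

**Proof.** A chain with $n_0$ variables has index $1-1/(n_0+1)$. Add new variables $x$, each occurring only in a row $x\ge0$. This changes neither the index nor feasibility. Polynomially many new variables suffice to make $k(n)\ge n_0+1$. ∎

**Proof of Theorem 3.** If the members of $C\setminus\{1\}$ are pairwise multiplicatively dependent, their vectors of prime exponents lie on one ray. They are then all powers of the integer given by the primitive vector on that ray. For $C=\{1\}$, take the base $2$. In these cases Lemma 5 applies. Otherwise $C$ contains $1$ and an independent pair, and Corollary 1 applies. ∎

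### 5.2. The case of $k(n)\ge2^{n^\delta}$

**Lemma 10.** *If $k(n)\ge2^{n^\delta}$, then $\mathrm{ILS}[k]$ is P-complete even when $d=2$ and all entries of $A$ and $b$ lie in $\{0,\pm1\}$.*

**Proof.** Take a monotone circuit with a given input, and number its nodes $1,\dots,n_0$ in topological order, with the output last. We may assume that each AND gate has two distinct predecessors. Use the following rows:

- $x_j\ge\xi$ for an input node of value $\xi\in\{0,1\}$;
- $x_j-x_u-x_v\ge-1$ for an AND gate with predecessors $u,v$;
- $x_j-x_u\ge0$ for each predecessor $u$ of an OR gate;
- $-x_{n_0}\ge0$.

Every solution dominates the vector of node values, and that vector satisfies all rows except possibly the last. So the system is feasible exactly when the output is $0$.

The weights $\alpha_j=1-2^{j-1-n_0}$ from [8, Example 1] give each row weight at most $1-2^{-n_0}$. Padding as in Corollary 1 makes $k(n)\ge2^{n_0}$ with $n$ polynomial in $n_0$. ∎

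Lemma 5, Corollary 1 with $\{p,q\}=\{2,3\}$, and Lemma 10 together prove Theorem 2.

## 6. Discussion

Theorem 2 leaves gaps between its three ranges. Under an assumption stronger than $\mathrm P\ne\mathrm{NC}$, its two upper bounds cannot be extended at all.

**Corollary 2.** *Assume that, for some $\varepsilon>0$ and all large $T$, every bounded fan-in circuit solving the circuit value problem on instances with $T$ gates has depth at least $T^\varepsilon$. Then $\mathrm{ILS}[k]$ is in NC if and only if $k(n)\le(\log n)^{O(1)}$. With $d$ in unary, it is in NC if and only if $\log k(n)\le(\log n)^{O(1)}$.*

**Proof.** Sufficiency is Lemma 5. Suppose that $\mathrm{ILS}[k]$ is in NC. The reduction for Theorem 4 turns a circuit with $T$ gates into a chain with $O(T^2)$ variables. Given $n$, take $T=\lfloor c_0\sqrt{\min\{k(n),n\}}\rfloor$ for a small constant $c_0>0$. If $T\ge1$, the chain can be padded to an instance of $\mathrm{ILS}[k]$ with exactly $n$ variables and length $n^{O(1)}$.

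Logspace reductions have polylogarithmic depth, so circuits with $T$ gates can be evaluated in depth $(\log n)^{O(1)}$. By the assumption, $T$ is polylogarithmic in $n$. The same follows for $\min\{k(n),n\}$, and hence for $k(n)$.

For unary $d$, repeat the argument with the reduction of Lemma 10 and $T=\lfloor c_0\min\{\log k(n),n\}\rfloor$. In both arguments, converting a circuit and its input to the required gate types costs only a constant factor in size. ∎

The simulation also has a consequence at index $1$.

**Corollary 3.** *Deciding whether $Ax\ge b$ has a solution in $\mathbb Z^n$ is NP-hard, even if $\eta(A)=1$, all entries of $A$ and $b$ have absolute value at most $3$, and every row involves either one variable or two consecutive variables with opposite signs.*

**Proof.** Take $\{p,q\}=\{2,3\}$ and a NOR circuit in which some of the $g_t$ are free inputs. It is NP-hard to decide whether some input gives $g_T=0$.

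For each free input $t$, set all $\lambda_{tu}$ to $0$. Replace the corresponding application of $\mathrm{down}_B$ in Lemma 8 by a step $x\le x'\le x+1$. The register before this step is $Bv_t$, so the step chooses $g_t\in\{0,1\}$. The induction for (10) holds for every sequence of choices.

Use one variable for each successive register value, and fix the first to $1$. Express each instruction by both of its inequalities in Lemma 9. At the end, append two exact halvings $x=2x'$, each written as two inequalities. Since $B=4$, the system is feasible exactly when some input gives $g_T=0$.

The weights $\alpha_j=1/2$ show that $\eta\le1$. Two opposite rows with two entries each have total weight $2$, so $\eta=1$. ∎

Kimura and Makino [8] ask whether systems of index $1$ remain pseudo-polynomially solvable when variables are unbounded. Corollary 3 shows that they do not, unless $\mathrm P=\mathrm{NP}$. With coefficients of polynomial size, this conclusion can also be read from the hardness of simultaneous incongruences [13]. The corollary obtains it on a single path with coefficients at most $3$.

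Each step in the proof of Corollary 3 can also be written as one equation with at most one bounded slack variable. For example, $x'=\lfloor x/3\rfloor$ becomes $x-3x'-y=0$ with $0\le y\le2$. Every variable then occurs in at most two consecutive equations. This lowers the coefficient bound in [2, Theorem 1] from $8$ to $3$.

Finally, our reduction uses the freedom to choose the order of the multiplications and divisions. We do not know whether chains remain P-complete when every inner row has the form $2x_{j+1}-3x_j\ge b_j$. This question resembles the prediction problem for one-variable Collatz-type maps discussed in [12].
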